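# Centroid Geometry and the End of Memorization in Random-Feature Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In random-feature theories of diffusion models, the memorization phase ends at a time set by the lowest spectral edge of the feature covariance. This time has been computed for classes centered at the origin. We ask whether it exists when the classes have extensive centroids. We study gradient flow at a fixed diffusion time on isotropic Gaussian mixtures, taking the proportional high-dimensional limit before the limit of long training. For ReLU features, the limiting spectrum has a gap at zero if and only if the origin lies in the convex hull of the centroids. Otherwise the expected training loss approaches its minimum as a power law, although the data contain no power law. The exponent solves an explicit maximum-margin problem and does not depend on imbalance, width or sample size. For tanh features and nonzero centroids there is never a gap, and every class relaxes according to the same log-normal law, whose leading constant does not depend on the class variances. The proofs use neither replicas nor an assumed Gaussian equivalence.

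## 1 Introduction

A diffusion model trained on a finite dataset first learns the population structure and later fits the individual samples. Random-feature (RF) models describe both stages through the spectrum of one matrix, the feature covariance $U$ [2, 3].

Nicoletti, Ma, Ventura, Saglietti and Sarao Mannelli [1] extended this picture to imbalanced Gaussian mixtures. They found that variance largely decides which class is learned first, with centroid geometry and imbalance in secondary roles. They also identified a completion time for memorization, $\tau_{mem}^{(2)}=1/(2\lambda_{mem}^{(2)})$, where $\lambda_{mem}^{(2)}$ is the lower edge of the leftmost spectral bulk. They computed this edge for negligible centroids. For centroids of norm of order $\sqrt N$, their default setting, they derived replica equations and left them unanalyzed.

We ask two questions about that setting. *Does the memorization phase have a completion time at all?* *Which properties of the classes govern its last stage?*

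The answers come from rare neurons. A centroid shifts each pre-activation by a random amount, so some neurons barely respond to a given class. A neuron trains slowly when it barely responds to every class. For ReLU, its weight vector must then separate all the centroids from the origin with a wide margin. The probability of this event sets the exponent.

Our contributions, all at fixed diffusion time in the proportional limit, are these:

- We bound the small-eigenvalue tail and the remaining training loss by Gaussian integrals over a single neuron, for every Lipschitz non-affine activation. The lower bound on the loss needs one further condition, which ReLU and tanh satisfy (Result 1).
- For ReLU, we prove the convex-hull criterion and find the exact decay exponent. The leading tail is a finite-sample effect (Result 2). With orthogonal centroids, all classes share this exponent (Result 3).
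- Centering the data restores the gap for ReLU. If the centroids remain nonzero, the gap closes as an explicit power of the width (Result 4).
- For tanh, the main activation in [1], nonzero centroids always remove the gap, and we find the resulting law (Result 5).

Appendix B discusses earlier work.

## 2 Problem Formulation

We use the model of [1]. Fix a diffusion time $t>0$ and set $\Delta=1-e^{-2t}$.

**Data Distribution.** There are $C$ classes and $M$ samples. For $\nu\in I_c$, the sample is $x_\nu=m_c+\sigma_cz_\nu$, with $\sigma_c>0$ and independent $z_\nu\sim\mathcal N(0,I_N)$. The overlaps $m_c\cdot m_{c'}/N$ do not depend on $N$. Write

$$\Gamma_c^2=e^{-2t}\sigma_c^2+\Delta,\qquad \varrho_c=e^{-2t}\sigma_c^2/\Gamma_c^2\in(0,1).$$

**Score Parameterization.** The score is $s(x)=A\,\phi(Wx/\sqrt N)$. The matrix $W\in\mathbb R^{P\times N}$ is fixed and has independent standard Gaussian entries. The activation $\phi$ is 1-Lipschitz and not affine. The loss is

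$$\mathcal E_{train}=\frac1{NM}\sum_\nu\mathbb E_\xi\big|\sqrt\Delta\,s(e^{-t}x_\nu+\sqrt\Delta\,\xi)+\xi\big|^2,\qquad \xi\sim\mathcal N(0,I_N).$$

**Training Dynamics.** Let $\varphi$ be the feature vector of a noisy training sample. Put $U=\mathbb E_{\nu,\xi}\,\varphi\varphi^\top$ and $V=\mathbb E_{\nu,\xi}\,\varphi\xi^\top$, with $\nu$ uniform. In the time units of [1], gradient flow from zero gives

$$A(\tau)=-\frac{B(\tau)^\top}{\sqrt\Delta},\qquad B(\tau)=2\int_0^\tau e^{-2rU}V\,dr.$$

**Learning Curves.** Let $\mathcal F(\lambda)$ be the fraction of eigenvalues of $U$ in $[0,\lambda]$. The *remaining loss* is

$$\mathcal R(\tau)=\mathcal E_{train}(\tau)-\min_A\mathcal E_{train}=\frac1N\operatorname{Tr}V^\top U^\dagger e^{-4\tau U}V,$$

where $\dagger$ is the pseudoinverse. Let $\widetilde{\mathcal R}$ be the same quantity for a model trained on the population loss.

The *drift on class $c$* measures how much the score on fresh data changes when the training time doubles:

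$$\mathcal D_c(\tau)=\frac\Delta N\operatorname{Tr}\operatorname{Cov}_{x\sim\mathcal N(e^{-t}m_c,\Gamma_c^2I_N)}\big[s_{2\tau}(x)-s_\tau(x)\big].$$

**High-Dimensional Asymptotics.** Let $N\to\infty$ with $P/N\to\chi_p$, $M/N\to\chi_m$ and $|I_c|/M\to b_c$, all positive and finite. For any of the quantities above, set

$$X^-=\liminf_N\mathbb EX,\qquad X^+=\limsup_N\mathbb EX.$$

A statement about $X^\pm$ holds for each sign. The spectrum *has a gap* if $\mathcal F^+(\lambda)=0$ for some $\lambda>0$. The letters $k,K$ denote positive constants that do not depend on $N$, $\lambda$ or $\tau$.

## 3 Characterization of the Late-Time Dynamics

Section 3.1 reduces the problem to single neurons. Sections 3.2 and 3.3 treat ReLU, and Section 3.4 treats tanh.

### 3.1 Slow Neurons

A neuron with weights $w$ sees the Gaussian vector of shifts $u=(e^{-t}w\cdot m_c/\sqrt N)_{c\le C}$. With orthonormal Hermite polynomials $\mathrm{he}_n$ and $Z\sim\mathcal N(0,1)$, define

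$$a_{c,n}(u)=\mathbb E\,\phi(u_c+\Gamma_cZ)\,\mathrm{he}_n(Z),\qquad d_c=\sum_{n\ge1}a_{c,n}^2,\qquad q_c=\sum_{n\ge1}\varrho_c^na_{c,n}^2.$$

Thus $d_c$ is the variance of the neuron on class $c$. The part $q_c$ survives averaging over the diffusion noise, so it can distinguish training samples. Put $d=\sum_cb_cd_c$ and $q=\sum_cb_cq_c$.

The lower bound on the loss uses the following condition.

**(T)** The activation is nondecreasing, and $a_{c,1}^2+a_{c,2}^2\le Ka_{c,3}^2$ for all $c$ whenever $d(u)$ is small enough.

> **Result 1 (Reduction to Single Neurons).** In the setting of Section 2:
>
> **(a)** For all $\lambda>0$,
> $$\tfrac12\,\mathbb P(d\le\lambda/4)\le\mathcal F^\pm(\lambda)\le\mathbb P(d\le K\lambda).$$
>
> **(b)** For all $\tau>0$,
> $$\mathcal R^+(\tau)\le K\,\mathbb E\Big[\frac qd\,e^{-kd\tau}\Big],\qquad \mathcal D_c^\pm(\tau)\le K\mathcal R^\pm(\tau).$$
> The first bound holds for $\widetilde{\mathcal R}^+$ with $q$ replaced by $\sum_cb_ca_{c,1}^2$.
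>
> **(c)** Under (T), for all large $\tau$,
> $$\mathcal D_c^-(\tau)\ge k\tau^2\,\mathbb E\big[d_c\,q\,;\ d\le k/\tau\big].$$

Informally, a neuron needs time $1/d$ to train, and its effect on the loss is proportional to $q/d$. This holds even for $P\gg M$: the fast neurons do not make the slow ones redundant. The proof is in Appendices C–E.

### 3.2 ReLU: Exponential Convergence vs. Power Laws

Define the normalized centroids $v_c=e^{-t}m_c/(\sqrt N\,\Gamma_c)$ and the set

$$\mathcal K=\{y:\ v_c\cdot y\ge1\text{ for all }c\}.$$

This set is nonempty exactly when $0\notin\operatorname{conv}\{m_c\}$. In that case put

$$\theta=\min_{y\in\mathcal K}|y|^2=\frac1{\operatorname{dist}(0,\operatorname{conv}\{v_c\})^2},$$

$$\zeta=\min_{y\in\mathcal K}\Big\{|y|^2+\min_c\,(1+\kappa_c)(v_c\cdot y)^2\Big\}-1,\qquad \kappa_c=\frac{1-\varrho_c}{1+\varrho_c}.\tag{1}$$

The first problem is the hard-margin support vector problem for the normalized centroids.

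> **Result 2 (The Convex-Hull Criterion).** Let $\phi=\mathrm{ReLU}$.
>
> - **Origin in the hull.** If $0\in\operatorname{conv}\{m_c\}$, the spectrum has a gap and $\mathcal R^+(\tau)\le Ke^{-k\tau}$.
> - **Origin outside the hull.** Otherwise, as $\lambda\to0$ and $\tau\to\infty$,
> $$\mathcal F^\pm(\lambda)=\lambda^{\theta+o(1)},\qquad \mathcal R^\pm(\tau)=\tau^{-\zeta+o(1)},\qquad \widetilde{\mathcal R}^+(\tau)\le\tau^{-\theta-1+o(1)}.$$
> Moreover, $\theta+\min_c\kappa_c\le\zeta\le\theta+\max_c\kappa_c<\theta+1$.

In the second case the lowest spectral edge is zero, so there is no completion time. Since $\zeta<\theta+1$, population training converges polynomially faster. The leading tail therefore comes from fitting the finite training set.

As $t\to0$, each $\kappa_c$ is $O(t)$, and the loss exponent approaches the inverse squared margin. Neither exponent involves $b_c$, $\chi_p$ or $\chi_m$. A class of arbitrarily small fixed weight can thus change the exponent, or restore exponential convergence.

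#### 3.2.1 Class-Specific Dynamics

Call class $c$ *binding* if $v_c\cdot y=1$ at some minimizer of (1). By homogeneity, at least one class is binding.

> **Result 3 (A Shared Exponent).** Let $\phi=\mathrm{ReLU}$ and $0\notin\operatorname{conv}\{m_c\}$. Every class satisfies $\mathcal D_c^+(\tau)\le\tau^{-\zeta+o(1)}$, and every binding class satisfies $\mathcal D_c^\pm(\tau)=\tau^{-\zeta+o(1)}$.
>
> If the centroids are nonzero and pairwise orthogonal, all classes are binding, and
> $$\zeta=\sum_c\theta_c+\min_c\kappa_c,\qquad \theta_c=\frac{\sigma_c^2+e^{2t}-1}{|m_c|^2/N}.$$

A class trained alone has exponent $\theta_c+\kappa_c$. At small $t$, orthogonal classes trained together therefore relax with a larger exponent than any of them has alone. Each class helps to train neurons that the others leave almost inactive.

### 3.3 Centered Data and the Cost of Width

Subtracting the mean of the mixture places the origin in the convex hull. The size of the resulting gap depends on the two-sided margin,

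$$\bar\theta=\min\{|y|^2:\ |v_c\cdot y|\ge1\text{ for all }c\}.$$

> **Result 4 (Width Closes the Gap).** Let $\phi=\mathrm{ReLU}$, let all centroids be nonzero, and suppose $0\in\operatorname{conv}\{m_c\}$. As $\chi_p\to\infty$ with the other parameters fixed,
> $$\inf\{\lambda:\ \mathcal F^\pm(\lambda)>0\}=\chi_p^{-\max(1,\,1/\bar\theta)+o(1)}.$$

For negligible centroids, [1] finds that the lowest edge tends to a constant at large width and sample size. Here the slowest spectral timescale grows polynomially with the width.

### 3.4 Saturating Activations

A tanh neuron becomes almost constant for large shifts of either sign, so centering does not remove the slow neurons. Put

$$\vartheta=\min\{|y|^2:\ e^{-t}|m_c\cdot y|/\sqrt N\ge1\text{ for all }c\}.$$

> **Result 5 (Log-Normal Relaxation).** Let $\phi=\tanh$. If all centroids are nonzero, then for every class $c$, as $\tau\to\infty$,
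> $$\log\mathcal F^\pm(1/\tau)\ \sim\ \log\mathcal R^\pm(\tau)\ \sim\ \log\mathcal D_c^\pm(\tau)\ \sim\ -\frac{\vartheta}{32}\log^2\tau.$$
> If some centroid is zero, the spectrum has a gap and $\mathcal R^+(\tau)\le Ke^{-k\tau}$.

Variance is the main factor at the onset of memorization in [1]. It is absent from the leading law of the final stage, which depends only on $t$ and the centroids.

Results 2, 3 and 5 are proved in Appendix F, and Result 4 in Appendix G.

## 4 Worked Examples on Binary Mixtures

The baseline in Figure 3 of [1] has $t=0.01$, $\sigma_1^2=\sigma_2^2=0.5$, equal weights, and orthogonal centroids of norm $\sqrt N$. The table evaluates our formulas on this baseline, on its three ablations, and on three other angles between the centroids. The entries are not simulations.

| Change from baseline | $\theta$ (ReLU spectrum) | $\zeta$ (ReLU loss) | $\vartheta$ (tanh) |
|---|---|---|---|
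| None | 1.040 | 1.060 | 2.040 |
| $\sigma_2^2=0.25$ | 0.790 | 0.810 | 2.040 |
| Second centroid scaled by $3/2$ | 0.751 | 0.771 | 1.474 |
| $b_1=0.8$ | 1.040 | 1.060 | 2.040 |
| Cosine $0.8$ | 0.578 | 0.598 | 1.134 |
| Cosine $-0.8$ | 5.202 | 5.222 | 1.134 |
| Cosine $-1$ | gap | exponential decay | 1.020 |

For ReLU, changing the angle alone moves the model from a slow power law to exponential convergence. In the last row, Result 4 gives a gap of about $\chi_p^{-1.92}$.

## 5 Conclusions

In the random-feature model, the positions of the centroids decide whether memorization has a completion time. For ReLU and tanh, when it has none, a margin problem gives the leading decay law. Imbalance can reverse the order in which classes begin to be memorized [1], but it does not enter this law.

The analysis has several limits. Memorization here means fitting the finite training objective, and we make no claim about copies among generated samples. Our statements concern expectations, with $N\to\infty$ taken first. At finite $N$ the decay is eventually exponential, and the $o(1)$ corrections may matter at moderate times. We have not determined the exact exponent of a non-binding class for ReLU. Trained first-layer weights and adaptive optimizers could revive slow neurons, and they require a separate analysis.

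# Appendices

## A Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The symbol $\odot$ is the entrywise product, and $\hat x=x/|x|$. "W.h.p." means with probability tending to one as $N\to\infty$. Set

$$\varsigma_c=\sum_{n\ge2}(1-\varrho_c^n)a_{c,n}^2,\qquad \varsigma=\sum_cb_c\varsigma_c,\qquad h_c=\sum_{n\ge3}\varrho_c^na_{c,n}^2,\qquad \beta_c=\sqrt{1-\varrho_c}\,a_{c,1}.$$

A Lipschitz non-affine function is not a polynomial. Hence $d_c,q_c,\varsigma_c,h_c$ are positive continuous functions of $u$. The Gaussian Poincaré inequality bounds them by $\Gamma_c^2$ and gives $\beta_c^2\le1$. Also

$$d_c=q_c+\beta_c^2+\varsigma_c,\qquad \beta_c^2+\varsigma_c\ge(1-\varrho_c)d_c.\tag{2}$$

A subscript $p$ denotes evaluation at the shifts $u_p$ of neuron $p$.

We use five standard facts.

**(F1)** Mehler's formula: for jointly Gaussian standard variables with correlation $r$, $\mathbb E\,\mathrm{he}_n(Z)\mathrm{he}_{n'}(Z')=\delta_{nn'}r^n$.

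**(F2)** Schur's theorem: if $X$ is symmetric and $Q$ is a correlation matrix, the spectrum of $X\odot Q$ lies in $[\lambda_{\min}(X),\lambda_{\max}(X)]$.

**(F3)** Let $X$ be an $m\times N$ standard Gaussian matrix and let $D$ be deterministic. Outside an event of probability at most $2e^{-kN}$, we have $\|DX\|\le\|D\|_F+2\sqrt N\|D\|$. If $m\le N/4$, the same is true of $XX^\top\succeq N/5$. If $m=O(N)$, then $\|X\|/\sqrt N$ has bounded moments. These follow from [14, Prop. 10.1], Gaussian concentration, and [15, Cor. 5.35].

**(F4)** Let $Q$ be the Gram matrix of $O(N)$ independent uniform unit vectors in $\mathbb R^N$. By (F3), $\|Q\|$ has bounded moments and is at most $K$ w.h.p. Its off-diagonal entries are $O(\sqrt{\log N/N})$ w.h.p., so Gershgorin's theorem gives $Q^{\odot3}\succeq1/2$ w.h.p. On that event, (F2) gives $Q^{\odot n}\succeq1/2$ for all $n\ge3$. It always gives $\|Q^{\odot n}\|\le\|Q\|$ for $n\ge1$.

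**(F5)** Let $x_1,\dots,x_P$ be independent isotropic sub-Gaussian vectors in $\mathbb R^n$. If $P\ge Kn$, then $\sum_px_px_p^\top\succeq P/2$ with probability at least $1-2e^{-kP}$. The constants depend only on the sub-Gaussian norm [15, Thm. 5.39].

## B Further related works

**Timescales in score learning.** Precise RF learning curves are due to [3], and the spectral separation of generalization and memorization to [2]. The mixture model and the completion time come from [1]. Later work develops the spectral mechanism for kernel Gram matrices [5] and proves exact risk trajectories for inner-product kernels on centered data satisfying a log-Sobolev inequality [4]. The late phases in [4] occur on timescales that diverge with $N$ relative to the generalization time. Our tails occur at finite $P/N$, on timescales independent of $N$. To our knowledge, the convex-hull criterion and the margin exponents are new.

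**Shifted neurons.** Adlam, Levinson and Pennington [6] derive self-consistent spectral equations for supervised random features with random biases. For a single class, the projected centroid acts as such a bias. Douglas and Yu [7] observe that a rarely active ReLU unit converges slowly. The linearization in Appendix C follows the approach of [8, 2, 3, 1], except that we keep the sample-dependent features nonlinear.

**Rare events and power laws.** Spectral tails and slow relaxation caused by rare configurations are classical in disordered systems [9, 10], and our leave-one-out arguments are versions of the cavity method from that field. Power-law learning curves can come from sparse power-law data [11], or from softmax saturation without such data [12]. The two-sided margin problems of Sections 3.3 and 3.4 are instances of the furthest hyperplane problem [13].

# Appendices for theory

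## C The reduced model

Let $w_p$ be row $W_p$ of $W$, with its component in the span of the centroids replaced by an independent copy. Then all the $u_p$, $w_p$ and $z_\nu$ are independent. Moreover, $w_p\sim\mathcal N(0,I_N)$ and $\mathbb E|w_p-W_p|^2\le2C$. Let $R$ and $Q$ be the Gram matrices of the $\hat w_p$ and of the $\hat z_\nu$.

Define

$$\psi_{c,p}(x)=\mathbb E\,\phi(u_{p,c}+e^{-t}\sigma_cx+\sqrt\Delta Z)-a_{c,0}(u_p)=\sum_{n\ge1}\varrho_c^{n/2}a_{c,n}(u_p)\,\mathrm{he}_n(x).$$

These functions are Lipschitz, uniformly in $u_p$. Let $G\in\mathbb R^{M\times P}$ have entries $M^{-1/2}\psi_{c,p}(w_p\cdot\hat z_\nu)$ for $\nu\in I_c$. Let $L\in\mathbb R^{CN\times P}$ have columns $(\sqrt{b_c}\,\beta_{c,p}w_p/\sqrt N)_{c\le C}$. Put

$$\Phi=\begin{pmatrix}G\\L\\\operatorname{diag}(\sqrt{\varsigma_p})\end{pmatrix},\qquad \Xi=\begin{pmatrix}0\\(\sqrt{b_c}\,I_N)_{c\le C}\\0\end{pmatrix},\qquad U_0=\Phi^\top\Phi,\qquad V_0=\Phi^\top\Xi.$$

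Note that $\Xi^\top\Xi=I_N$. The norm of each column $\Phi_p$ has moments bounded uniformly in $N$ and $u_p$. By (2) and the law of large numbers,

$$|\Phi_p|^2\to d_p\quad\text{in probability, conditionally on }u_p.\tag{3}$$

Let $\Sigma_c$ be the covariance of the features on a fresh noisy sample of class $c$. Then

$$N\mathcal D_c=\operatorname{Tr}\delta B^\top\Sigma_c\,\delta B,\qquad \delta B=B(2\tau)-B(\tau).$$

Its reduced version is $\Sigma_{0,c}=\sum_{n\ge1}D_{c,n}R^{\odot n}D_{c,n}$, where $D_{c,n}=\operatorname{diag}(a_{c,n}(u_p))$.

**Lemma 1.** *For every continuous $f$ on $[0,\infty)$ that vanishes at infinity, each of*

$$\mathbb E\|f(U)-f(U_0)\|_1,\qquad \mathbb E\|V-V_0\|_F^2,\qquad \mathbb E\|\Sigma_c-\Sigma_{0,c}\|_1$$

*is $o(N)$.*

*Proof.* View each feature as a function of $(\nu,\xi)$, so that $U$ is their Gram matrix. Subtract $a_{c,0}(u_p)$ from feature $p$ on class $c$. This leaves $V$ unchanged and changes $U$ by a matrix of rank at most $2C$.

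Next replace the pre-activation by

$$u_{p,c}+e^{-t}\sigma_c\,w_p\cdot\hat z_\nu+\sqrt\Delta\,\hat w_p\cdot\xi.$$

Each feature changes by $O(1/N)$ in mean square, so the feature map changes by $O(1)$ in expected squared Hilbert–Schmidt norm. Hence $V$ changes by $O(1)$ in expected squared Frobenius norm. The inequality

$$\|X^*X-Y^*Y\|_1\le\|X-Y\|_F(\|X\|_F+\|Y\|_F)$$

shows that $U$ changes by $O(\sqrt N)$ in expected trace norm. On fresh samples, replace $W_p/\sqrt N$ by $\hat w_p$. The same argument and (F1) then prove the claim for $\Sigma_c$.

Expand the modified feature as $\sum_n\alpha_n(\nu,p)\,\mathrm{he}_n(\hat w_p\cdot\xi)$. The term $n=0$ contributes exactly $G^\top G$ to the Gram matrix. The other terms contribute

$$\frac1M\sum_\nu\sum_{n\ge1}\alpha_n(\nu,p)\,\alpha_n(\nu,p')\,R_{pp'}^n.\tag{4}$$

Both $\alpha_1$ and $\sum_{n\ge1}\alpha_n^2$ are continuous functions of $w_p\cdot\hat z_\nu$, bounded by one. Their Gaussian means are $\beta_{c,p}$ and $\beta_{c,p}^2+\varsigma_{c,p}$.

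Fix $p\ne p'$. Given the weights, the pairs $(w_p\cdot\hat z_\nu,\,w_{p'}\cdot\hat z_\nu)$ are independent over $\nu$, and their law converges in probability to that of a standard Gaussian pair. Thus (4) equals

$$R_{pp'}\Big(\sum_cb_c\beta_{c,p}\beta_{c,p'}+\epsilon_{pp'}\Big),$$

where $\epsilon_{pp'}$ is bounded and tends to zero in probability. Since $\mathbb ER_{pp'}^4=O(N^{-2})$, this differs from $(L^\top L)_{pp'}$ by $o(1/N)$ in mean square.

For $p=p'$, (4) differs from $(L^\top L)_{pp}+\varsigma_p$ by $o(1)$ in mean square. The total squared Frobenius error therefore has mean $o(N)$, and so does the trace-norm error. Row $p$ of the modified $V$ is $M^{-1}\sum_\nu\alpha_1(\nu,p)\hat w_p$, and the same law of large numbers proves the claim for $V$.

We have shown that $U-U_0$ is a matrix of rank at most $2C$ plus a matrix of expected trace norm $o(N)$. The resolvent identity gives the first claim for $f(x)=(1+x)^{-1}$, and telescoping gives it for powers of this function. The Stone–Weierstrass theorem gives the general case. ∎

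**Lemma 2.** *Choose $\epsilon\in(0,1)$ with $\chi_p\mathbb P(\varsigma\le\epsilon)<1/4$, and put*

$$\Lambda=1/\epsilon+\chi_p\,\mathbb E[1/\varsigma\,;\ \varsigma>\epsilon].$$

*There is $k>0$, independent of $\epsilon,\chi_p,\chi_m$, such that for $k_0=k/\Lambda$ the event*

$$\Omega=\{L^\top L+\operatorname{diag}(\varsigma_p)\succeq k_0\operatorname{diag}(d_p)\}$$

*holds w.h.p.*

*Proof.* The set $T=\{p:\varsigma_p\le\epsilon\}$ is independent of the $w_p$ and has at most $N/4$ elements w.h.p. Write $\mathcal Q(x)=|Lx|^2+\sum_p\varsigma_px_p^2$.

Apply (F3) to the rows outside $T$, with $D=\operatorname{diag}(\varsigma_p^{-1/2})$. W.h.p., for all $x$ and $c$,

$$\frac1N\Big|\sum_{p\notin T}\beta_{c,p}x_pw_p\Big|^2\le10\Lambda\,\mathcal Q(x).$$

Applying (F3) to the rows in $T$ then gives

$$\frac15\sum_{p\in T}\beta_{c,p}^2x_p^2\le\frac1N\Big|\sum_{p\in T}\beta_{c,p}x_pw_p\Big|^2\le\frac2{b_c}|Lx|^2+20\Lambda\,\mathcal Q(x).$$

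Also $\sum_{p\notin T}\beta_{c,p}^2x_p^2\le\mathcal Q(x)/\epsilon$. Sum over $c$ and use (2). ∎

Lemmas 1 and 2, with monotonicity of eigenvalues, give

$$\limsup_N\frac1P\,\mathbb E\operatorname{Tr}f(U)=\limsup_N\frac1P\,\mathbb E\operatorname{Tr}f(U_0)\le\mathbb Ef(k_0d)\tag{5}$$

for every continuous nonincreasing $f$ that vanishes at infinity.

**Proof of Result 1(a).** For the upper bound, apply (5) with $1_{[0,\lambda]}\le f\le1_{[0,2\lambda]}$.

For the lower bound, let $S=\{p:d_p\le\lambda/4\}$. By (3), the submatrix $(U_0)_{SS}$ has expected trace at most $\lambda\,\mathbb E|S|/4+o(N)$. Its expected number of eigenvalues in $[0,\lambda/2]$ is therefore at least $\mathbb E|S|/2-o(N)$. By interlacing, the same holds for $U_0$. Apply Lemma 1 with $1_{[0,\lambda/2]}\le f\le1_{[0,\lambda]}$. ∎

**Transfer of the learning curves.** Gaussian integration by parts gives $\|V\|\le\|W\|/\sqrt N$. The Poincaré inequality gives $\|\Sigma_c\|\le\Gamma_c^2\|W\|^2/N$. By (F3) and (F4), these norms and their reduced versions have bounded moments. Lemma 1 therefore shows that, at fixed $\tau$, the expectations of $\mathcal E_{train}(\tau)$ and $\mathcal D_c(\tau)$ agree in the two models up to $o(1)$.

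In both models $VV^\top\preceq U$, so $\mathcal R(\tau')\le N^{-1}\operatorname{Tr}e^{-4\tau'U}$. By (5), $\mathcal R^+(\tau')\to0$ as $\tau'\to\infty$. The identity

$$\mathcal R(\tau)=\mathcal E_{train}(\tau)-\mathcal E_{train}(\tau')+\mathcal R(\tau')$$

now shows that $\mathcal R^\pm$ also agree. From here on we work in the reduced model, and we set $H=\Phi\Phi^\top$.

## D The upper bounds

Let $y_p$ be the column $\Phi_p$ with its last block set to zero. For a matrix $X$ with the same row indices as $\Phi$, let $X_{I_c}$ be its first-block rows indexed by $I_c$.

**Lemma 3.** *If $X$ is a function of the variables other than $w_p$, then*

$$\mathbb E_{w_p}|X^\top y_p|^2\le K\|Q\|\,q_p\,\frac{\|X\|_F^2}N.$$

*If also $Q^{\odot3}\succeq1/2$, then*

$$\mathbb E_{w_p}|X^\top y_p|^2\ge\frac1{2M}\sum_ch_{c,p}\|X_{I_c}\|_F^2.$$

*Proof.* By (F1), column $p$ of $G$ has covariance $M^{-1}\sum_{n\ge1}E_nQ^{\odot n}E_n$. Here $E_n$ is diagonal, with entries $\varrho_c^{n/2}a_{c,n}(u_p)$ on $I_c$. By (F4), this covariance has norm at most $\|Q\|\max_cq_{c,p}/M$. The covariance of column $p$ of $L$ has norm $\sum_cb_c\beta_{c,p}^2/N\le Kq_p/N$. This proves the first bound.

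Components of $y_p$ with different Hermite degrees in $w_p$ are uncorrelated. Keeping only the degrees $n\ge3$ and using (F4) proves the second bound. ∎

**Proof of Result 1(b).** We have

$$N\mathcal R(\tau)=\sum_fe^{-4x_f\tau}|\Xi^\top f|^2,\tag{6}$$

where $f$ runs over orthonormal eigenvectors of $H$ with eigenvalues $x_f>0$. In particular $\mathcal R\le1$.

Fix $\lambda>0$. Collect the eigenvectors with $x_f\in(\lambda/2,\lambda]$ as the columns of a matrix $Y$, and their eigenvalues in a diagonal matrix $X$. Put

$$S=\{p:d_p\le2\lambda/k_0\},\qquad H_*=\sum_{p\notin S}\Phi_p\Phi_p^\top.$$

Let $\Omega_*$ be the event that all nonzero eigenvalues of $H_*$ are at least $2\lambda$. It contains $\Omega$ and does not involve $w_p$ for $p\in S$.

Let $T_0$ be the projection onto $\ker H_*$, and let $T_j=-(\lambda H_*^\dagger)^j$ for $j\ge1$. On $\Omega_*$ we have $\|T_j\|\le2^{-j}$, and

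$$(x-H_*)^{-1}=\frac1x\sum_{j\ge0}(x/\lambda)^jT_j\qquad(0<x\le\lambda).$$

The eigenvalue equation $(x_f-H_*)f=\Phi_S\Phi_S^\top f$ therefore gives

$$Y=\sum_{j\ge0}T_j\Phi_S\,(\Phi_S^\top Y)\,X^{-1}(X/\lambda)^j.$$

Here $\|\Phi_S^\top Y\|^2\le\lambda$ and $\|X^{-1}\|\le2/\lambda$. The last block of $\Phi_p$, for $p\in S$, is annihilated by both $H_*$ and $\Xi^\top$. By Cauchy–Schwarz,

$$\|\Xi^\top Y\|_F^2\le\frac8\lambda\sum_{j\ge0}2^j\sum_{p\in S}|\Xi^\top T_jy_p|^2.$$

Since $\|T_j\Xi\|_F^2\le4^{-j}N$ on $\Omega_*$, Lemma 3 yields

$$\frac1N\,\mathbb E\big[\|\Xi^\top Y\|_F^2\,;\ \Omega\big]\le\frac K\lambda\,\mathbb E[q\,;\ d\le2\lambda/k_0].$$

This bound has no additive error, so we may sum it over $\lambda\in2^{\mathbb Z}$ in (6). The inequality

$$\sum_{\lambda\in2^{\mathbb Z},\ \lambda\ge k_0d/2}\frac{e^{-2\lambda\tau}}\lambda\le\frac{4\,e^{-k_0d\tau}}{k_0d}$$

proves the bound on $\mathcal R^+$.

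By (F4) and Lemma 2, w.h.p.

$$\Sigma_{0,c}\preceq\|R\|\operatorname{diag}(d_{c,p})\preceq KU_0.$$

Also $\operatorname{Tr}\delta B^\top U_0\,\delta B\le N\mathcal R(\tau)$, because $(e^{-2x}-e^{-4x})^2\le e^{-4x}$ for $x\ge0$. Thus $\mathcal D_c\le K\mathcal R$ w.h.p. At fixed $\tau$, the drift $\mathcal D_c$ has bounded moments, so the inequality passes to expectations.

For population training, the feature matrix is $\sum_cb_c\Sigma_c$ up to rank $C$. In $\sum_cb_c\Sigma_{0,c}$, the off-diagonal terms of degree $n\ge2$ are $O(R_{pp'}^2)$, so their squared Frobenius norm has mean $O(1)$. Lemma 1 therefore holds after two changes to $\Phi$:

- The columns of $G$ become $(\sqrt{b_c\varrho_c}\,a_{c,1}(u_p)w_p/\sqrt N)_{c\le C}$.
- The function $\varsigma$ increases to $\sum_cb_c\sum_{n\ge2}a_{c,n}^2$.

The conclusion of Lemma 2 remains true. The first bound of Lemma 3 holds with $\sum_cb_ca_{c,1}^2$ in place of $\|Q\|q$. The argument above then gives the bound on $\widetilde{\mathcal R}^+$. ∎

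## E The lower bound

We first show that the noise-averaged residual on each class stays bounded away from zero. This is what a slow neuron has left to fit.

**Lemma 4.** *Let $\phi$ be nondecreasing, and put $J_\tau=\tau^{-1}\int_\tau^{2\tau}e^{-2rH}\Xi\,dr$. There is $k_1>0$ such that, for every $c$ and all large $\tau$,*

$$\liminf_N\frac1N\,\mathbb E\|(J_\tau)_{I_c}\|_F^2\ge k_1.$$

*Proof.* Set $\lambda=1/\tau\le1$. We first treat the ridge residual

$$J=\lambda(H+\lambda)^{-1}\Xi=\Xi-\Phi(U_0+\lambda)^{-1}V_0.$$

Fix $\nu\in I_c$ and let $g^\top$ be row $\nu$ of $G$. Put

$$U_\nu=U_0-gg^\top,\qquad \Theta=(U_\nu+\lambda)^{-1}V_0,\qquad \ell=g^\top(U_\nu+\lambda)^{-1}g.$$

By the Sherman–Morrison formula, row $\nu$ of $J$ is $-g^\top\Theta/(1+\ell)$. The matrix $\Theta$ is independent of $z_\nu$. Since $\Xi$ vanishes on the first block, $V_0V_0^\top\preceq U_\nu$. Hence

$$\|\Theta\|^2\le\tau/4,\qquad \operatorname{Tr}\Theta^\top U_\nu\Theta\le N.$$

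*Step 1: the rows $\Theta_p$ satisfy $\sum_ph_{c,p}|\Theta_p|^2\ge kN$ w.h.p.* Monotonicity of $\phi$ gives $\beta_{c'}>0$ for every class, so $\|V_0\|_F^2\ge kN$ w.h.p. Also $\|V_0\|\le K$ and $\operatorname{Tr}U_0\le KN$ w.h.p. By Cauchy–Schwarz,

$$\operatorname{Tr}V_0^\top\Theta\ge\frac{\|V_0\|_F^4}{\operatorname{Tr}V_0^\top(U_0+1)V_0}\ge k_2N.$$

W.h.p. every row of $V_0$ satisfies $|V_{0,p}|^2\le2d_p$. On $\Omega$, any set $T$ of neurons then contributes at most

$$\Big(2|T|\sum_{p\in T}d_p|\Theta_p|^2\Big)^{1/2}\le(2|T|N/k_0)^{1/2}\tag{7}$$

to $\operatorname{Tr}V_0^\top\Theta$. Choose $\delta>0$, independent of $\lambda$, so that $T=\{p:h_{c,p}<\delta\}$ contributes at most $k_2N/2$ w.h.p. The left side of (7), applied to the complement, gives $\sum_{p\notin T}d_p|\Theta_p|^2\ge kN$. Since $d$ is bounded, the claim follows.

*Step 2: $\mathbb E|g^\top\Theta|^2\ge k-o(1)$.* In $g$, replace $w_p\cdot\hat z_\nu$ by $\hat w_p\cdot z_\nu$. This changes $g$ by $O(1/N)$ in expected squared norm. Over $z_\nu$, the new vector has covariance

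$$\frac1M\sum_{n\ge1}\varrho_c^nD_{c,n}R^{\odot n}D_{c,n}\succeq\frac1{2M}\operatorname{diag}(h_{c,p})$$

w.h.p., by (F1) and (F4). Now apply Step 1.

*Step 3: $\ell\le K$ w.h.p.* On $\Omega$ we have $\ell\le\sum_pg_p^2/(k_0d_p)$. Given $z_\nu$, the variables $Mg_p^2/d_p$ are independent. Their common law does not depend on $N$ and has mean at most $1/b_c$. The law of large numbers gives the claim.

At fixed $\tau$, the fourth moment of $|g^\top\Theta|$ is bounded. Steps 2 and 3 therefore give $\liminf_NN^{-1}\mathbb E\|J_{I_c}\|_F^2\ge k$, uniformly in $\tau\ge1$.

*Step 4: comparison with gradient flow.* The functions $\int_1^2e^{-2rx}dr$ and $(1+x)^{-1}$ agree at $x=0$ and differ by at most $(1+x)^{-1}$. Hence

$$\|J_\tau-J\|_F^2\le\operatorname{Tr}(1+\tau U_0)^{-2}.$$

By (5), the upper limit of its mean divided by $N$ is at most $\chi_p\mathbb E(1+k_0\tau d)^{-2}$. This tends to zero as $\tau\to\infty$. ∎

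**Proof of Result 1(c).** Fix a neuron $p$ and condition on $u_p=u$, where $d(u)\le k_3/\tau$. The constant $k_3$ is chosen below. For large $\tau$, condition (T) gives

$$\sum_ch_c(u)\ge kq(u),\qquad \sum_{n\ge3}a_{c,n}^2(u)\ge kd_c(u).\tag{8}$$

Let $H_-=H-\Phi_p\Phi_p^\top$, and define

$$f(r)=\Xi^\top e^{-2rH}\Phi_p,\qquad f_-(r)=\Xi^\top e^{-2rH_-}\Phi_p=\Xi^\top e^{-2rH_-}y_p.$$

Row $p$ of $\delta B$ is $2\int_\tau^{2\tau}f(r)^\top dr$.

The matrix $H_-$ belongs to a reduced model with $P-1$ neurons, independent of $(u_p,w_p)$. Apply Lemma 4 to that model. Together with Lemma 3 and (8), it gives

$$\liminf_N\mathbb E\Big|\frac1\tau\int_\tau^{2\tau}f_-(r)\,dr\Big|^2\ge kq(u),\qquad \sup_r\mathbb E|f_-(r)|^2\le Kq(u).\tag{9}$$

Duhamel's formula reads

$$f(r)-f_-(r)=-2\int_0^rf_-(r')\;\Phi_p^\top e^{-2(r-r')H}\Phi_p\,dr'.$$

On the event $|\Phi_p|^2\le2d(u)$, and for $r\le2\tau$, (9) bounds the $L^2$ norm of this difference by $K\tau d(u)\sqrt{q(u)}$. The complementary event contributes $o(1)$, by (3) and the bounds $|f|,|f_-|\le|\Phi_p|$. For $k_3$ small enough, the triangle inequality therefore gives

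$$\liminf_N\mathbb E\big[|\delta B_p|^2\mid u_p=u\big]\ge k\tau^2q(u).$$

By (F4), w.h.p.

$$\mathcal D_c\ge\frac1{2N}\sum_p|\delta B_p|^2\sum_{n\ge3}a_{c,n}^2(u_p).$$

The exceptional event is negligible because $|\delta B_p|\le2\tau|\Phi_p|$. Exchangeability of the neurons, Fatou's lemma in $u$, and (8) complete the proof. ∎

## F The role of the activation function

### F.1 ReLU: proofs of Results 2 and 3

Put $x=-u_c/\Gamma_c$, so that $\phi(u_c+\Gamma_cZ)=\Gamma_c(Z-x)_+$. With $\gamma$ the standard Gaussian density,

$$a_{c,1}=\Gamma_c\,\mathbb P(Z>x),\qquad a_{c,2}=\frac{\Gamma_c\gamma(x)}{\sqrt2},\qquad a_{c,3}=\frac{\Gamma_cx\gamma(x)}{\sqrt6}.$$

As $x\to-\infty$, both $d_c$ and $q_c$ have positive limits. Small $d$ thus forces $x\ge1$ for every class, and (T) follows.

Suppose $0\in\operatorname{conv}\{m_c\}$. Every neuron then has $u_c\ge0$ for some $c$, so $d\ge k$. Result 1 gives the gap and the exponential bound.

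Now suppose $0\notin\operatorname{conv}\{m_c\}$. As $x\to+\infty$,

$$\log d_c\sim-\frac{x^2}2,\qquad \log a_{c,1}^2\sim-x^2,\qquad \log q_c\sim-\frac{x^2}{1+\varrho_c}.\tag{10}$$

For the last estimate, (F1) gives $q_c=\Gamma_c^2\operatorname{Cov}((Z-x)_+,(Z'-x)_+)$ at correlation $\varrho_c$. On the quadrant $\{z,z'\ge x\}$, the Gaussian exponent is smallest at the corner, where it equals $x^2/(1+\varrho_c)$. The product of the means is $e^{-x^2+o(x^2)}$, which is negligible.

Write $u_c=-\Gamma_c\sqrt{2\log\tau}\;v_c\cdot y$, where $y$ is Gaussian on the span of the centroids, with density $\tau^{-|y|^2+o(1)}$. Define

$$\mu(y)=\min_c\,(v_c\cdot y)_+^2,\qquad \omega(y)=\min_c\,(1+\kappa_c)(v_c\cdot y)_+^2.$$

Since $1+\kappa_c=2/(1+\varrho_c)$, (10) gives, uniformly on compact sets of $y$,

$$d_c=\tau^{-(v_c\cdot y)_+^2+o(1)},\qquad d=\tau^{-\mu(y)+o(1)},\qquad q=\tau^{-\omega(y)+o(1)}.$$

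The complement of a sufficiently large ball has probability below any prescribed power of $1/\tau$. Also, $\mathcal K=\{\mu\ge1\}$ is the closure of $\{\mu>1\}$. Hence $\mathbb P(d\le1/\tau)=\tau^{-\theta+o(1)}$, and Result 1(a) gives the spectral tail.

*Upper bounds.* Fix a small $\eta>0$. Since $q\le d$, the region $d>\tau^{-1+\eta}$ contributes at most $e^{-k\tau^\eta}$ to the expectation in Result 1(b). On the rest of the large ball, $\mu\ge1-2\eta$ for large $\tau$.

The function $|y|^2+\omega(y)-\mu(y)$ is homogeneous of degree two and is at least $\zeta$ on $\{\mu=1\}$. It is therefore at least $(1-2\eta)\zeta$ on the remaining region. Letting $\eta\to0$ gives $\mathcal R^+\le\tau^{-\zeta+o(1)}$, and the same bound follows for each $\mathcal D_c^+$. For population training, (10) replaces $\omega$ by $2\mu$, which gives the exponent $\theta+1$.

*Lower bounds.* Let $y_*$ minimize (1), with $v_c\cdot y_*=1$. Restrict the expectation in Result 1(c) to a small ball around $(1+\eta)y_*$, on which $\mu>1$. Shrinking the ball and then $\eta$ gives

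$$\mathcal D_c^-(\tau)\ge\tau^{\,2-|y_*|^2-1-\omega(y_*)-o(1)}=\tau^{-\zeta-o(1)}.$$

Result 1(b) gives the same lower bound for $\mathcal R^-$.

*The exponents.* On $\mathcal K$ we have $\omega\ge1+\min_c\kappa_c$. At the point of $\mathcal K$ nearest the origin, some constraint is tight, so $\omega\le1+\max_c\kappa_c$ there. This proves the stated bounds on $\zeta$.

For orthogonal centroids, $|y|^2=\sum_c\theta_c(v_c\cdot y)^2$ on their span, with $\theta_c=|v_c|^{-2}$. The objective in (1) is then strictly increasing in each $v_c\cdot y$ on $\mathcal K$. All constraints are tight at the minimum, which gives the formula in Result 3. ∎

### F.2 Tanh: proof of Result 5

We have $0\le1-\tanh x\le2e^{-2x}$. By dominated convergence, as $u_c\to+\infty$,

$$e^{2u_c}\big(1-\tanh(u_c+\Gamma_cZ)\big)\to2e^{-2\Gamma_cZ}\quad\text{in }L^2.$$

Every Hermite coefficient of the limit is nonzero. By oddness and continuity, $d_c$ and $q_c$ lie within constant factors of $e^{-4|u_c|}$ for all $u_c$, and (T) holds.

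If some centroid is zero, then $d\ge k$, and Result 1 gives the gap and the exponential bound.

Otherwise write $u_c=\frac14(\log\tau)\,e^{-t}m_c\cdot y/\sqrt N$. On the span of the centroids, $y$ has density proportional to $\exp(-|y|^2\log^2\tau/32)$. For each fixed $\alpha>0$, this gives

$$\log\mathbb P(d\le\tau^{-\alpha})\sim-\frac{\alpha^2\vartheta}{32}\log^2\tau.$$

Result 1(a) now proves the spectral claim. Splitting the expectation in Result 1(b) at $d=\tau^{-1+\eta}$ proves the upper bounds on $\mathcal R^+$ and $\mathcal D_c^+$.

For the lower bounds, let $y_*$ attain $\vartheta$ and restrict Result 1(c) to a small ball around $(1+\eta)y_*$. There $d\le k/\tau$ for large $\tau$, and $d_cq\ge\tau^{-K}$ for every class. This polynomial factor does not affect the coefficient of $\log^2\tau$. Shrinking the ball and then $\eta$ gives the lower bound for each $\mathcal D_c^-$, and hence for $\mathcal R^-$. ∎

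## G The lowest edge at large width

We prove Result 4. In this appendix, $k$ and $K$ do not depend on $\chi_p$.

Since $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)=x$, the function $\varsigma_c$ is even in $u_c$. For $u_c\le0$ it is comparable to $d_c$, by the coefficients in Appendix F.1. The Gaussian estimate used there gives

$$\mathbb P(\varsigma\le\epsilon)=\epsilon^{\bar\theta+o(1)}\qquad(\epsilon\to0).\tag{11}$$

**Lower bound.** Fix a small $\eta>0$ and take $\epsilon=\chi_p^{-1/\bar\theta-\eta}$. By (11), Lemma 2 applies for large $\chi_p$. A dyadic decomposition gives

$$\mathbb E[1/\varsigma\,;\ \varsigma>\epsilon]\le\epsilon^{\min(0,\,\bar\theta-1)-o(1)}.$$

Thus $\Lambda\le\chi_p^{\max(1,1/\bar\theta)+O(\eta)}$. Since $d\ge k$ in the present case, (5) shows that $\mathcal F^+(\lambda)=0$ for $\lambda<k/\Lambda$. Let $\eta\to0$.

**A criterion for the upper bound.** Fix $\chi_p$ and $\epsilon>0$. Suppose that w.h.p. there is a subspace $\mathcal V\subset\ker L$, determined by the $u_p$ and $w_p$, whose dimension is at least a positive multiple of $N$ and on which

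$$\sum_p\varsigma_px_p^2\le\epsilon|x|^2.$$

Set $\mathcal V=\{0\}$ on the exceptional event. We claim that $\mathcal F^-(K\epsilon)>0$.

For $x\in\ker L$, the degree-one Hermite terms cancel in $Gx$. In the remaining terms, replace $w_p\cdot\hat z_\nu$ by $\hat w_p\cdot z_\nu$. This changes the matrix by $O(1)$ in expected squared Frobenius norm. Averaged over the samples, its Gram matrix becomes

$$\sum_c\frac{|I_c|}M\sum_{n\ge2}\varrho_c^nD_{c,n}R^{\odot n}D_{c,n}.$$

The diagonal entries are at most $K\varsigma_p$. The off-diagonal part has expected squared Frobenius norm $O(1)$ as $N\to\infty$. Hence the compression of $U_0$ to $\mathcal V$ has expected trace at most $K\epsilon\,\mathbb E\dim\mathcal V+o(N)$. The counting argument of Result 1(a) proves the claim.

**First subspace.** Take $\epsilon=\chi_p^{-1/\bar\theta+\eta}$. For large $\chi_p$, (11) shows that w.h.p. more than $(C+1)N$ neurons have $\varsigma_p\le\epsilon$. The vectors in $\ker L$ supported on these neurons form a subspace of dimension at least $N$. The edge is therefore at most $K\chi_p^{-1/\bar\theta+\eta}$.

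**Second subspace.** Using only the $u_p$, choose a set $T$ of neurons with $\varsigma_p\le1/\chi_p$. By (11), we can take $|T|$ proportional to $N$ and at most $N$. By (F3), w.h.p. $|Lx|\le K|x|$ for all $x$ supported on $T$.

The columns of $\sqrt N L$ are the independent sub-Gaussian vectors $\vec\beta_p\otimes w_p$, where $\vec\beta=(\sqrt{b_c}\beta_c)_{c\le C}$. Their covariance is $\mathbb E[\vec\beta\vec\beta^\top]\otimes I_N$. Whiten them on the range of this covariance and apply (F5). For large $\chi_p$, w.h.p. every nonzero eigenvalue of $LL^\top$ is at least $k\chi_p$.

For $x$ supported on $T$, its projection $x'$ onto $\ker L$ therefore satisfies $|x-x'|^2\le K|x|^2/\chi_p$. For large $\chi_p$, this projection is injective on such vectors. Since $\varsigma$ is bounded,

$$\sum_p\varsigma_p(x'_p)^2\le\frac{2|x|^2}{\chi_p}+K|x-x'|^2\le\frac K{\chi_p}|x'|^2.$$

The criterion applies to the image of the projection, so the edge is also at most $K/\chi_p$. The smaller of the two upper bounds matches the lower bound as $\eta\to0$. ∎
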